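# Reinforcement Learning of POMDPs without Spectral Constants in the Leading Regret Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral regret bounds for partially observable Markov decision processes (POMDPs) multiply $\sqrt N$ by inverse powers of singular values, state probabilities and action probabilities. We show that all these factors can be moved to an additive term that is polylogarithmic in the horizon $N$. In the setting of Azizzadenesheli, Lazaric and Anandkumar (2016), with $X$ states, $A$ actions, $Y$ observations and mixing parameter $\tau$, the leading term of our regret against the best memoryless policy is
$$\widetilde O\Big(X\sqrt{\tau\min\{\tau,Y/X\}\,(XA+Y)\,N}\Big).$$
Among learners that run such policies in long episodes, this is optimal up to the factor $X$ and a logarithm. Under positivity conditions, we also remove the singular values from the leading term of the regret against the best history-dependent policy.

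## 1 Introduction

An agent in a POMDP must earn reward while learning a system whose state it never sees. The usual model-based approach estimates the latent parameters, attaches confidence intervals to them, and plans optimistically. Estimation inverts the observation matrix and several moment matrices, so their condition numbers enter the intervals and then the regret.

The main theorem of Azizzadenesheli et al. (2016) is the prototype. With diameter $D$ and $R$ reward values in $[0,1]$, their algorithm SM-UCRL has the bound
$$\mathrm{Reg}_N\le \frac{C}{\bar\lambda}DX^{3/2}\sqrt{AYRN\log(N/\delta)},\qquad \bar\lambda=\sigma_{\min}(O)\,\pi_{\min}^2\,\bar\sigma_{1,3}\,\bar\sigma_{1,2,3}^{3/2}.\tag{1}$$
Here $O$ is the observation matrix and $\pi_{\min}$ is the smallest allowed action probability. The last two factors measure the conditioning of a multi-view model.

States with nearly equal observation laws are hard to tell apart, so parameter estimation must pay for conditioning. Regret, however, depends only on the values of policies. We show that these can be learned at a rate that does not involve the conditioning.

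### 1.1 Summary of Results

Let $\tau$ be the mixing parameter of Assumption 1, which is at most a constant times the mixing time. Put
$$\mathfrak R_N=\sqrt{\tau\min\{\tau,Y/X\}\,(XA+Y)\,N}.$$

**Theorem (informal upper bound; Thm. 4).** *Under the assumptions behind (1), there is an algorithm with regret $\widetilde O(X\mathfrak R_N)$, plus a term polynomial in the problem parameters and $\log N$.*

The leading term contains no singular value, no minimal state or action probability, and no $R$. Actions and observations enter through a sum rather than a product.

**Theorem (informal lower bound; Thm. 5).** *For large $N$, every learner that uses policies from the same class and changes policy at most $N^{1/3}$ times has worst-case regret $\Omega(\mathfrak R_N)$.*

For fixed $X$, this determines the joint dependence on $\tau$, $A$, $Y$ and $N$ up to a logarithm. Thm. 6 gives a leading term free of singular values against history-dependent policies.

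**Analysis of the estimator.** A rough estimate of the model serves only as a point at which to linearize. Its error then enters squared and is of lower order. The linear part is estimated from rewards, using statistics that are insensitive to first-order errors in the stationary law and the value function. These two nuisances have $2X$ coordinates. This lets us decompose every policy into $(2X+1)$-sparse vectors and take a union bound over those instead of over policies.

**Analysis of exploration.** An optimal design over the surviving policies evaluates all of them at once. Clearly suboptimal policies are then removed.

The results are statistical. The algorithms are not computationally efficient, and we claim no improvement at horizons where the additive term dominates.

### 1.2 Related Work

For average-reward POMDPs with positive transitions, Xiong et al. (2022) obtained $\widetilde O(N^{2/3})$ regret against belief-based policies. Russo et al. obtained $\widetilde O(\sqrt N)$, first with a known observation model (2025a) and then with an unknown one (2025b). These works strengthen the comparator in (1), but their leading terms retain inverse singular values. So does the episodic guarantee of Liu et al. (2022).

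Liu et al. (2022) and Chen et al. (2023) prove lower bounds that grow with $1/\sigma_{\min}(O)$. Their episodic classes place no lower bound on state probabilities or on the singular values of the transitions, so they are consistent with our results. We know of no earlier bound in our setting whose leading term is both polynomial in the dimensions and free of these constants. Faury et al. (2020) proved a result of the same kind for the curvature constant of logistic bandits.

We use several known ideas:

- The pilot estimate rests on simultaneous diagonalization (Mossel and Roch, 2005; Anandkumar et al., 2012). Comparable recovery bounds appear in Azizzadenesheli et al. (2016) and Zhang et al. (2026).
- The correction follows Le Cam's one-step method (van der Vaart, 1998) and Neyman orthogonality (Chernozhukov et al., 2018). We apply them to policy-gradient statistics (Baxter and Bartlett, 2001).
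- Elimination with a Kiefer–Wolfowitz design is standard for linear bandits (Lattimore and Szepesvári, 2020). Sparsity of optimal memoryless policies is studied by Montúfar et al. (2015).
- The lower bound embeds a multitask bandit (Cohen et al., 2017), as Lancewicki and Mansour (2025) did for MDPs with aggregate feedback.
- Thm. 6 combines filter forgetting (Cappé et al., 2005), analyticity of predictions (Han and Marcus, 2006) and value-targeted regression (Ayoub et al., 2020).

### 1.3 Paper Organization

Sect. 2 gives the setting and Sect. 3 constructs the estimator. Sect. 4 presents the algorithm and the regret bounds, and Sect. 5 concludes. Proofs are in the appendices.

## 2 Preliminaries

At time $t$ the hidden state is $x_t\in[X]$. The agent sees $y_t\sim O(\cdot|x_t)$ in $[Y]$ and chooses $a_t\in[A]$. Given $(x_t,a_t)$, a reward $r_t\in[0,1]$ with mean $\bar r(x_t,a_t)$ and a state $x_{t+1}\sim T(\cdot|x_t,a_t)$ are drawn independently. The initial law is arbitrary and there are no resets.

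We write $\theta=(O,T,\bar r)\in\mathbb R^d$, where $d=XY+X^2A+XA$. The matrix $O$ is $Y\times X$, and $T_a$ is the matrix with rows $T(\cdot|x,a)$.

For $0<\pi_{\min}\le1/A$, let $\mathcal P$ be the set of memoryless policies with $\pi(a|y)\ge\pi_{\min}$. Each can be written $\pi=\pi_{\min}+(1-A\pi_{\min})\tilde\pi$ for a stochastic matrix $\tilde\pi$. A policy $\pi$ induces a state chain $P_\pi$ and an average reward $\eta(\pi)$. Put $\eta^+=\max_{\mathcal P}\eta$.

**Assumption 1 (Ergodicity).** For every $\pi\in\mathcal P$, the chain $P_\pi$ has a stationary law $\omega_\pi\ge\omega_{\min}>0$. For a known integer $\tau\ge1$,
$$\Big\|\sum_{s=0}^{t-1}\big(P_\pi^s(x,\cdot)-\omega_\pi\big)\Big\|_1\le\tau\qquad\text{for all }\pi,x,t.\tag{2}$$

Such constants exist whenever the chains are irreducible (see Appendix F). Periodic chains are allowed.

**Assumption 2 (Full column rank).** $\sigma_X(O)\ge\sigma_O>0$. In particular $Y\ge X$.

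**Assumption 3 (One invertible action).** $\sigma_X(T_a)\ge\sigma_T>0$ for at least one action $a$.

The bound (1) assumes that every $T_a$ is invertible.

A *learner* chooses $\pi_t\in\mathcal P$ from the past and draws $a_t\sim\pi_t(\cdot|y_t)$. We measure it by
$$\mathrm{Reg}_N=N\eta^+-\sum_{t\le N}r_t,\qquad \mathrm{Gap}_N=\sum_{t\le N}\big(\eta^+-\eta(\pi_t)\big).$$

Fix $\delta\in(0,1)$ and set
$$\Lambda=\lceil\log(N/\delta)\rceil,\qquad L=8\tau\Lambda,\qquad \kappa=\frac{2XAY\tau\Lambda}{\pi_{\min}\,\omega_{\min}\,\sigma_O\,\sigma_T}.$$
The letters $C,c$ denote universal positive constants that may change between occurrences. The universal constant $C_0$ is chosen last, so that $N\ge\kappa^{C_0}$ makes every $\kappa^C$ below at most $N^{1/100}$.

## 3 Learning the Values of the Policies

Throughout this section, $N\ge\kappa^{C_0}$ and $m$ is an integer with $N^{1/4}\le m\le N$.

### 3.1 The pilot model

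Let $\ell$ be a sum of $2\Lambda$ independent uniform variables on $\{0,\dots,4\tau-1\}$, so that $\ell<L$. Suppose that $P$ satisfies (2), and put $\bar P=(4\tau)^{-1}\sum_{s<4\tau}P^s$. The rows of $\bar P-\mathbf 1\omega^\top$ have $\ell_1$-norm at most $1/4$, and its power of order $2\Lambda$ is $\mathbb EP^\ell-\mathbf1\omega^\top$. Hence
$$\|\mathbb EP^\ell(x,\cdot)-\omega\|_1\le(\delta/N)^2.\tag{3}$$

A *block* runs one policy for $3L$ steps. Its *record* is obtained by drawing a fresh $\ell$, skipping $\ell$ steps and keeping the next $2L$, renumbered from 1. Each recorded reward is replaced by a Bernoulli variable with that mean, so the law of a stationary record depends only on $\theta$ and the policy.

By (3), the records of at most $2m$ blocks with prescribed policies are within total variation $\delta/N$ of independent stationary records. We treat them as such and add $\delta/N$ to the failure probability.

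Let $\Theta$ be the compact set of models satisfying (2). Run any $\pi\in\mathcal P$ for $m$ blocks and form the empirical law of $(y_1,a_1,r_1,y_2,a_2,y_3)$. The *pilot* $\hat\theta\in\Theta$ is a model whose stationary law for this tuple is closest to the empirical law in supremum norm.

**Lemma 1.** *With probability at least $1-2\delta/N$, after relabeling the true states, $\Delta=\theta-\hat\theta$ satisfies $\|\Delta\|_1\le\kappa^C/\sqrt m$.*

### 3.2 Correction of the pilot

Fix any $\pi\in\mathcal P$. Hats denote quantities computed for $\pi$ in the pilot model. For $t\le L$, define
$$G_t=\sum_{s=0}^{L}\mathbb P(\ell\ge s)\,(r_{t+s}-\hat\eta),\qquad g_\theta(x)=\mathbb E_\theta[G_t-r_t\mid x_{t+1}=x],\qquad \hat g=g_{\hat\theta}.$$
For $i=(y,a)$, write $\pi_i=\pi(a|y)$ and consider the polynomial
$$q_i(\theta,\omega,g)=\sum_x\omega(x)O(y|x)\Big[\bar r(x,a)+\sum_{x'}T(x'|x,a)g(x')\Big].$$
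Treat its three arguments as free variables. At the point $(\hat\theta,\hat\omega,\hat g)$, let
$$\psi_i=\nabla_\theta q_i\in\mathbb R^d,\qquad n_i=\nabla_{(\omega,g)}q_i\in\mathbb R^{2X},\qquad \phi_\pi=\sum_i\pi_i\psi_i.$$

Put $w_i=\hat{\mathbb P}\big((y_t,a_t)=i\big)+1/(YA)$, using the stationary law, so that $\sum_iw_i=2$. Let $f^1,f^2,\dots$ be an orthonormal basis, for the inner product $\sum_iw_if_if_i'$, of
$$\mathcal F=\Big\{f\in\mathbb R^{YA}:\ \sum_i\pi_if_in_i=0\Big\}.$$
A record of $\pi$ gives a vector $Z$ with coordinates
$$Z^0=\frac1{\sqrt L}\sum_{t=1}^L(r_t-\hat\eta),\qquad Z^j=\frac1L\sum_{t=1}^Lf^j(y_t,a_t)\,G_t.$$
Let $\Phi_\pi$ be the matrix whose corresponding columns are $\sqrt L\phi_\pi$ and $\sum_i\pi_if_i^j\psi_i$.

**Lemma 2.** *On the event of Lemma 1, for every $\pi\in\mathcal P$, a stationary record from the true model satisfies:*

*(a) $|\eta(\pi)-\hat\eta-\langle\phi_\pi,\Delta\rangle|\le\kappa^C/m$ and $\|\mathbb EZ-\Phi_\pi^\top\Delta\|_2\le\kappa^C/m$;*

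*(b) $\|Z\|_2\le\kappa^C$ and $\mathbb EZZ^\top\preceq C\tau I$.*

Let $\Pi\subset\mathcal P$ consist of the policies for which $\tilde\pi$ has at most $X+Y$ nonzero entries, all multiples of $N^{-2}$. Then $\log|\Pi|\le CY\Lambda$.

> **Algorithm 1 (evaluation of a nonempty set $\Pi'\subseteq\Pi$ with budget $m$).**
> 1. Compute the pilot from $m$ blocks of any policy in $\Pi'$.
> 2. Choose a law $\nu$ on $\Pi'$ maximizing $\log\det\big(I+m\sum_\pi\nu(\pi)\Phi_\pi\Phi_\pi^\top\big)$. By Carathéodory's theorem, take its support to have size at most $d^2+1$.
> 3. Run each $\pi$ in the support for $\lceil m\nu(\pi)\rceil$ consecutive blocks. Let $\Phi_b,Z_b$ belong to block $b$.
> 4. Put $V=I+\sum_b\Phi_b\Phi_b^\top$ and $\hat\Delta=V^{-1}\sum_b\Phi_bZ_b$. Return $\tilde\eta(\pi)=\hat\eta(\pi)+\langle\phi_\pi,\hat\Delta\rangle$ for $\pi\in\Pi'$.

Step 3 uses between $m$ and $2m$ blocks, and only policies in $\Pi'$ are played.

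**Theorem 3 (Learning values).** *There is a universal $C_1$ such that, from any starting state and with probability at least $1-C\delta/N$,*
$$\max_{\pi\in\Pi'}|\tilde\eta(\pi)-\eta(\pi)|\le\mathcal B_m:=C_1\sqrt{\frac{\tau d\Lambda\min\{X,Y/L\}}m}.$$

**Remark (computability of the intervals).** Neither the estimator nor $\mathcal B_m$ requires knowledge of $\sigma_O$, $\sigma_T$ or $\omega_{\min}$.

## 4 Elimination with Corrected Values

**The algorithm.**

> **Algorithm 2.** Start with $\Pi_1=\Pi$. In episode $k=1,2,\dots$, apply Algorithm 1 to $\Pi_k$ with $m_k=2^k\lceil N^{1/4}\rceil$. Let $\Pi_{k+1}$ contain the $\pi\in\Pi_k$ with $\tilde\eta(\pi)\ge\max_{\Pi_k}\tilde\eta-2\mathcal B_{m_k}$. Stop at time $N$.

**Regret analysis.**

**Theorem 4 (Regret bound).** *Under Assumptions 1–3, for every $N$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\max\{\mathrm{Reg}_N,\mathrm{Gap}_N\}\le C\Lambda X\sqrt{\tau\min\{\tau,Y/X\}\,(XA+Y)\,N}+\kappa^{C_0}.$$
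*The last term can be dropped when $N\ge\kappa^{C_0}$.*

**Theorem 5 (Lower bound).** *Let $X$ be a multiple of 8, $Y\ge2X$, $A\ge2$, $\tau\ge48$, $\pi_{\min}\le1/(2A)$ and $N\ge(XAY\tau)^C$. For every learner there is a POMDP with binary rewards on which*
$$\mathbb E\,\mathrm{Gap}_N\ge c\,\mathfrak R_N.$$
*This POMDP satisfies Assumptions 1–3 with $\omega_{\min},\sigma_O,\sigma_T\ge(XAY\tau)^{-3}$. Its chains are aperiodic and all its $T_a$ are invertible. If the learner changes policy at most $N^{1/3}$ times, then also $\mathbb E\,\mathrm{Reg}_N\ge c\,\mathfrak R_N/2$.*

**Remark 1 (comparison with SM-UCRL).** Using $\tau$ in place of $D$ does not hide a loss. With the best constants in Assumptions 1 and 2, Appendix F shows that
$$X\mathfrak R_N\le\frac{5\,\sigma_O\,\pi_{\min}}{\sqrt R}\cdot\frac{DX^{3/2}\sqrt{AYRN}}{\bar\lambda}.$$
Up to constants and logarithms, our leading term is therefore smaller than (1) on every instance.

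**Remark 2 (comparison with MDPs).** An observed MDP with bias span of order $\tau$ admits leading regret $\widetilde O(\sqrt{\tau XAN})$ (Zhang and Ji, 2019). When $Y\ge X\tau$, Thm. 5 forces a linear dependence on $\tau$. The cause is that the effect of an action is seen only after about $\tau$ further actions.

**Remark 3 (scope of the lower bound).** The switching condition covers SM-UCRL and Algorithm 2. A learner that changes policy at every step can use memory to earn more than $\eta^+$. For such learners we bound only $\mathrm{Gap}_N$.

**History-dependent policies.** We now remove all restrictions on the policies of the agent and the comparator. As in Russo et al. (2025a), the reward is a known function $r(y_t)\in[0,1]$. Suppose that, for a known $\varepsilon>0$,
$$T(x'|x,a)\ge\varepsilon\ \text{ for all }x,a,x',\qquad \max_xO(y|x)\ge\varepsilon\ \text{ for all }y.\tag{4}$$
Let $F(b,y,a)$ be the law of the next state given prior $b$, observation $y$ and action $a$. Suppose that
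$$\eta^*+h(b)=\sum_y(Ob)(y)\Big[r(y)+\max_ah\big(F(b,y,a)\big)\Big]\tag{5}$$
has a solution with $0\le h\le H$, for a known $H\ge1$. Then $\eta^*$ is the best average reward of any policy. Positive transitions guarantee such a solution, with $H$ depending only on $\varepsilon$ (Xiong et al., 2022).

**Theorem 6.** *Assume (4), (5) and Assumptions 2 and 3. Define $\kappa$ with $\pi_{\min}=1/A$, $\omega_{\min}=\varepsilon$ and $\tau=\lceil2/\varepsilon\rceil$. There is an algorithm for which, with probability at least $1-\delta$,*
$$N\eta^*-\sum_{t\le N}r(y_t)\le CHd^{3/2}\Lambda\sqrt N+\kappa^{C_0}.$$

The second condition in (4) is additional to the usual positivity of the transitions. We do not claim that Thm. 6 improves the dimension dependence of earlier bounds.

## 5 Conclusion

In the setting of (1), conditioning affects only an additive term of the regret. For episodic learners, the leading term lies between $\mathfrak R_N$ and $X\mathfrak R_N$, up to constants and a logarithm. Three questions remain: **1)** closing the factor $X$; **2)** finding the best additive term, whose degree we have not optimized; **3)** finding the sharp rate against history-dependent policies.

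## Appendix A. Organization and Basic Facts

Appendices B–E prove the upper bound. Appendices F, G and H prove Remark 1, Thm. 5 and Thm. 6.

Let $P$ satisfy (2) with stationary law $\omega$. Let $r\in[-1,1]^X$ and $\eta=\omega^\top r$. Any limit point $h$ of the Cesàro means of $\sum_{s<t}P^s(r-\eta\mathbf1)$ satisfies
$$h-Ph=r-\eta\mathbf1,\qquad \omega^\top h=0,\qquad \|h\|_\infty\le\tau.\tag{6}$$
For a second such system $(P',r',h')$, multiplying its equation (6) by $\omega^\top$ gives
$$\eta-\eta'=\omega^\top\big(r-r'+(P-P')h'\big).\tag{7}$$
Taking $r=r'$ yields $\|\omega-\omega'\|_1\le\tau\max_x\|P(x,\cdot)-P'(x,\cdot)\|_1$.

Thus, for a fixed policy, the stationary law is $\kappa^C$-Lipschitz in $\theta\in\Theta$. By step-by-step coupling, so are the law of a stationary record, in total variation, and $g_\theta$, with $\hat\eta$ held fixed.

## Appendix B. Proof of Lemma 1

Write $\approx$ for a difference of norm at most $\kappa^C/\sqrt m$. By Hoeffding's inequality and the choice of $\hat\theta$, the true and pilot laws of the tuple agree up to $\approx$, with the stated probability.

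For the action $a$ of Assumption 3, put
$$U=O\,\mathrm{diag}(\omega)T_a,\qquad W=T_aO^\top,\qquad D_y=\mathrm{diag}(O(y|\cdot)).$$
Dividing the law of the tuple by the action probabilities gives $\hat U\hat D_y\hat W\approx UD_yW$ for all $y$.

The matrices $S=U^\dagger\hat U$ and $S'=\hat WW^\dagger$ have norm at most $\kappa^C$, and $S\hat D_yS'\approx D_y$. Summing over $y$ gives $SS'\approx I$. Hence $\|S^{-1}\|\le\kappa^C$, $S'\approx S^{-1}$ and $S\hat D_y\approx D_yS$. Entrywise, this reads
$$S_{ij}\big(\hat O(y|j)-O(y|i)\big)\approx0.$$

Each row $i$ of $S$ has an entry with $|S_{i,j(i)}|\ge\kappa^{-C}$, so $\hat O(\cdot|j(i))\approx O(\cdot|i)$. Distinct columns of $O$ are at distance at least $\sigma_O$. Therefore $j(\cdot)$ is a bijection, and after relabeling $\hat O\approx O$.

The law of the tuple also determines $O\omega$, $O\,\mathrm{diag}(\omega)T_bO^\top$ and $O\,\mathrm{diag}(\omega)\bar r(\cdot,b)$ for every action $b$, through linear maps of norm at most $\kappa^C$. Applying $O^\dagger$ and $\mathrm{diag}(\omega)^{-1}$ shows in turn that $\omega$, $T_b$ and $\bar r$ agree with their pilot versions up to $\approx$. ∎

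## Appendix C. Proof of Lemma 2

**Step 1 (means).** For $j\ge1$,
$$\mathbb EZ^j=\sum_i\pi_if_i^j\,q_i(\theta,\omega,g_\theta).$$
Expand around $(\hat\theta,\hat\omega,\hat g)$. The linear terms in $(\omega,g)$ vanish because $f^j\in\mathcal F$. The constant term vanishes for the same reason, since $q_i=\langle\omega,\nabla_\omega q_i\rangle$. The linear term in $\theta$ is $(\Phi_\pi^\top\Delta)_j$. By Appendix A and $|f_i^j|\le\sqrt{YA}$, the remainder is at most $\kappa^C\|\Delta\|_1^2$.

**Step 2 (value).** Let $r_\pi$ be the vector of mean rewards under $\pi$. By (7),
$$\eta(\pi)-\hat\eta=\omega^\top\big(r_\pi-\hat r_\pi+(P-\hat P)\hat h\big).$$
Telescoping (6) gives $\hat g=\hat h-\hat\eta\mathbf1-\mathbb E\hat P^\ell\hat h$. By (3), the last term has supremum norm at most $\tau/N^2$. Also $(P-\hat P)\mathbf1=0$.

We may therefore replace $\hat h$ by $\hat g$, and then $\omega$ by $\hat\omega$, at a total cost of $\kappa^C/m$. The result is
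$$\sum_i\pi_i\big[q_i(\theta,\hat\omega,\hat g)-q_i(\hat\theta,\hat\omega,\hat g)\big],$$
which is within $\kappa^C/m$ of $\langle\phi_\pi,\Delta\rangle$. Since $\mathbb EZ^0=\sqrt L(\eta(\pi)-\hat\eta)$, part (a) follows.

**Step 3 (second moments).** The bound on $\|Z\|_2$ is immediate. For the second moments, work first in the pilot model.

By (2), a sum of $n$ consecutive terms $r_t-\hat\eta$ has mean at most $\tau$ in absolute value, from any starting state. Expanding its square and conditioning on the past bounds its second moment by $3\tau n$. Thus $\hat{\mathbb E}(Z^0)^2\le3\tau$.

Write $G_t=(r_t-\hat\eta)+G_t'$. The variable $G'_t$ is an average over $\ell$ of such sums, starting at time $t+1$. Given the trajectory up to $x_{t+1}$, the mean of $G_t$ is therefore at most $2\tau$ in absolute value, and its second moment is at most $8\tau L$.

Let $f\in\mathcal F$ have unit norm and put $f_t=f(y_t,a_t)$, so that $\hat{\mathbb E}f_t^2\le1$. We have
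$$\pi_i\,\partial q_i/\partial g(x')=\hat{\mathbb P}\big((y_t,a_t)=i,\ x_{t+1}=x'\big).$$
The definition of $\mathcal F$ thus gives $\hat{\mathbb E}[f_t\mid x_{t+1}]=0$. For $t<s$, the product $G_t'f_sG_s$ depends only on steps after $t$, so the Markov property makes it orthogonal to $f_t$. Consequently
$$|\hat{\mathbb E}f_tG_tf_sG_s|=|\hat{\mathbb E}f_t(r_t-\hat\eta)f_sG_s|\le2\tau,\qquad \hat{\mathbb E}f_t^2G_t^2\le8\tau L.$$

Summing gives $\hat{\mathbb E}(L^{-1}\sum_tf_tG_t)^2\le10\tau$, and hence $\hat{\mathbb E}ZZ^\top\preceq20\tau I$. By Appendix A, passing to the true model changes this matrix by at most $\kappa^C\|\Delta\|_1\le1$ in norm. ∎

## Appendix D. Proof of Theorem 3

Condition on a pilot satisfying Lemma 1. The design and $V$ are then fixed. Write $\|v\|_*^2=v^\top V^{-1}v$.

**Step 1 (design).** Let $V_\nu$ be the matrix whose determinant is maximized. First-order optimality gives, for $\pi\in\Pi'$,
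$$m\operatorname{tr}(V_\nu^{-1}\Phi_\pi\Phi_\pi^\top)\le\operatorname{tr}\big(V_\nu^{-1}(V_\nu-I)\big)\le d.$$
Since $V\succeq V_\nu$,
$$L\|\phi_\pi\|_*^2+\sum_{j\ge1}\Big\|\sum_i\pi_if_i^j\psi_i\Big\|_*^2\le\frac dm.\tag{8}$$

**Step 2 (one direction).** Put $e_b=\mathbb EZ_b-\Phi_b^\top\Delta$. Then
$$\hat\Delta-\Delta=\xi+V^{-1}\sum_b\Phi_be_b-V^{-1}\Delta,\qquad \xi=V^{-1}\sum_b\Phi_b(Z_b-\mathbb EZ_b).$$
For every $v$ we have $\sum_b\|\Phi_b^\top V^{-1}v\|_2^2\le\|v\|_*^2$. By Cauchy–Schwarz and Lemma 2(a), the two deterministic terms contribute at most $\|v\|_*\kappa^C/\sqrt m\le\|v\|_*$ in direction $v$. Thus
$$|\tilde\eta(\pi)-\eta(\pi)|\le|\langle\phi_\pi,\xi\rangle|+\sqrt{d/(mL)}+\kappa^C/m.\tag{9}$$

The variable $\langle v,\xi\rangle$ is a sum of independent centered terms. By Lemma 2(b) and (8), their total variance is at most $C\tau\|v\|_*^2$, and each is bounded by $\kappa^C\|v\|_*/\sqrt m$. For $1\le z\le\kappa^C$, Bernstein's inequality gives
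$$\mathbb P\big(|\langle v,\xi\rangle|>C\sqrt{\tau z}\,\|v\|_*\big)\le2e^{-z}.\tag{10}$$

**Step 3 (union over policies).** Apply (10) to all $\phi_\pi$ with $z=CY\Lambda$. By (8), with probability at least $1-\delta/N$,
$$|\langle\phi_\pi,\xi\rangle|\le C\sqrt{\tau Yd\Lambda/(mL)}\qquad\text{for all }\pi\in\Pi'.\tag{11}$$

**Step 4 (union over sparse vectors).** Let $\mathcal V$ consist of the vectors $\sum_iu_i\nabla_\theta q_i(\hat\theta,\omega,g)$. Here $u\in[0,Y]^{YA}$ has at most $2X+1$ nonzero entries, $\omega\in[0,1]^X$ and $\|g\|_\infty\le L+1$.

The set $\mathcal V$ is a union of at most $(YA)^{2X+1}$ images of boxes of dimension at most $4X+1$. The side lengths and Lipschitz constants are at most $\kappa^C$. Hence $\mathcal V$ has an $N^{-2}$-net of log-cardinality at most $CX\Lambda$.

Apply (10) on this net. To pass to all of $\mathcal V$, use $\|v\|_*\le\|v\|_2$ and the deterministic bound $\|\xi\|_2\le\kappa^C\sqrt m$. With probability at least $1-\delta/N$,
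$$|\langle v,\xi\rangle|\le C\sqrt{\tau X\Lambda}\,\|v\|_*+1/N\qquad\text{for all }v\in\mathcal V.\tag{12}$$

**Step 5 (decomposition of a policy).** Fix $\pi\in\Pi'$. Let $\Psi$ and $Q$ have columns $\pi_i\psi_i/\sqrt{w_i}$ and $\pi_in_i/\sqrt{w_i}$ respectively. Put $\psi_i'=\psi_i-\Psi Q^\dagger n_i$.

The vectors $(\sqrt{w_i}f_i^j)_i$ form an orthonormal basis of $\ker Q$. The sum over $j$ in (8) therefore equals
$$\|V^{-1/2}\Psi(I-Q^\dagger Q)\|_F^2=\sum_i\pi_i^2\|\psi_i'\|_*^2/w_i.$$
Since $\sum_iw_i=2$, Cauchy–Schwarz gives
$$\sum_i\pi_i\|\psi_i'\|_*\le\sqrt{2d/m}.\tag{13}$$

The vector $\pi$ belongs to the polytope
$$\Big\{u\ge0:\ \sum_iu_i=Y,\ \ \sum_iu_in_i=\sum_i\pi_in_i\Big\},$$
whose vertices have at most $2X+1$ nonzero entries. Write $\pi=\sum_lp_lu^l$ as a convex combination of vertices, and put $v^l=\sum_iu_i^l\psi_i\in\mathcal V$.

Then $\phi_\pi=\sum_lp_lv^l$. The constraint on the $n_i$ gives $v^l-\phi_\pi=\sum_i(u_i^l-\pi_i)\psi_i'$. By (8) and (13),
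$$\sum_lp_l\|v^l\|_*\le\|\phi_\pi\|_*+2\sum_i\pi_i\|\psi_i'\|_*\le4\sqrt{d/m}.$$
Averaging (12) over $l$ yields $|\langle\phi_\pi,\xi\rangle|\le C\sqrt{\tau Xd\Lambda/m}$. Insert the smaller of this bound and (11) into (9). The other two terms in (9) are absorbed into $\mathcal B_m$. ∎

## Appendix E. Proof of Theorem 4

Both quantities are at most $N$, so assume $N\ge\kappa^{C_0}$.

**Step 1 (the finite class suffices).** Let $\omega$ be the stationary law of an optimal policy. The matrices $\tilde\pi\ge0$ whose policies leave $\omega$ invariant form a polytope defined by $X+Y$ linear equations. The function $\eta$ is affine on this polytope. Some vertex is therefore optimal, and it has at most $X+Y$ nonzero entries.

Round this vertex to multiples of $N^{-2}$ within its support. By (7), this costs at most $\kappa^C/N^2\le1/N$. So the best policy in $\Pi$ has value at least $\eta^+-1/N$.

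**Step 2 (elimination).** There are at most $C\Lambda$ episodes, and every completed episode has $m_k\le N/L$. With probability at least $1-\delta/2$, the bound of Thm. 3 holds in all completed episodes.

On this event the best policy of $\Pi$ is never removed. Every policy in $\Pi_{k+1}$ is then within $4\mathcal B_{m_k}+1/N$ of $\eta^+$. Episode $k$ lasts at most $9Lm_k$ steps, so
$$\mathrm{Gap}_N\le9Lm_1+1+72L\sum_{k:\,m_k\le N/L}m_k\mathcal B_{m_k}\le C\sqrt{\tau d\Lambda\min\{XL,Y\}N}.$$
Since $d\le2X(XA+Y)$ and $L=8\tau\Lambda$, this is at most $C\Lambda X\mathfrak R_N$.

**Step 3 (realized rewards).** By (6), the variables
$$\zeta_t=r_t-\eta(\pi_t)+h_{\pi_t}(x_{t+1})-h_{\pi_t}(x_t)$$
are martingale differences for the filtration that includes the states. For any learner with at most $S$ policy changes, telescoping gives
$$\Big|\mathrm{Reg}_N-\mathrm{Gap}_N+\sum_t\zeta_t\Big|\le2\tau(S+1).\tag{14}$$

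Algorithm 2 has $S\le Cd^2\Lambda$ and changes policy only after multiples of $\tau$ steps. Group the $\zeta_t$ into consecutive segments of length $\tau$. Each segment sum is at most $3\tau$ in absolute value. Azuma's inequality gives $|\sum_t\zeta_t|\le C\sqrt{\tau N\Lambda}$ with probability at least $1-\delta/2$. This term and $2\tau(S+1)\le\kappa^C$ are both at most $C\Lambda X\mathfrak R_N$. ∎

## Appendix F. Proof of Remark 1

Assume $X\ge2$ and fix $\pi\in\mathcal P$. Every nonempty proper set of states can be left in expected time at most $D$. Hence some state in the set, under some action, leaves it with probability at least $1/D$. Some edge $(x,x')$ leaving the set therefore has stationary flow
$$\omega_\pi(x)P_\pi(x,x')\ge\varphi:=\frac{\omega_{\min}\pi_{\min}}{XD}.$$
The edges with flow at least $\varphi$ thus form a strongly connected graph.

Apply Kac's formula to the chain of consecutive pairs. The mean return time to such an edge is at most $1/\varphi$, and this bounds the mean time from $x'$ to $x$. All mean hitting times are therefore at most $X/\varphi$.

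By optional stopping, a solution of $h-P_\pi h=r-\eta\mathbf1$ with $\|r\|_\infty\le1$ has span at most $2X/\varphi$. Since $\sum_{s<t}P_\pi^s(r-\eta\mathbf1)=h-P_\pi^th$, condition (2) holds with
$$\tau\le\frac{3X^2D}{\omega_{\min}\pi_{\min}}.$$

In (1), $\bar\sigma_{1,3}$ is at most the $X$-th singular value of a joint probability matrix. Such a matrix has nuclear norm at most one, so $\bar\sigma_{1,3}\le1/X$. The factor $\bar\sigma_{1,2,3}$ is at most the smallest stationary probability of a state given an action, so $\bar\sigma_{1,2,3}\le\omega_{\min}\le1/X$. Hence
$$\bar\lambda\le\sigma_O\pi_{\min}^2\omega_{\min}X^{-3/2}.$$
Combine the last two displays with $X\mathfrak R_N\le X\tau\sqrt{2AYN}$. ∎

## Appendix G. Proof of Theorem 5

**Step 1 (construction).** Put $k=X/8$, $p=6/\tau$ and $\alpha=1/(\tau^3AY)$. A state consists of a copy $i\in[k]$, a phase (*work* or *pay*) and two signs $z,s$. The initial state is uniform among the work states.

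A pay state emits its own name and gives reward $(1+z)/2$. A work state emits its own name with probability $\alpha$, which we call a *display*. Otherwise it emits a *signal*, defined below. Its reward is Bernoulli with mean $\rho(s,a)$.

A transition uses independent coins, in this order:

1. In a work state, with probability $p$, $z$ is overwritten by a random sign of mean $\mu(i,s,a)$.
2. With probability $p$ the phase flips. On a flip to work, $(i,z)$ is redrawn uniformly.
3. With probability $\alpha$ the sign $s$ is kept. Otherwise it is redrawn uniformly.

An instance is specified by labels $\lambda_{ij}\in\{0,\dots,K\}$ for $i\in[k]$ and $j\in[J]$. We use one of two families.

*Family I, if $A<2Y/X$.* Put $J=\lfloor Y/X\rfloor$ and $K=2$. Let $\chi(0)=0$, $\chi(1)=1$ and $\chi(2)=-1$. In copy $i$, the signal is $(i,j,e)$, with $e=\pm1$, with probability $(1+\epsilon\chi(\lambda_{ij})es)/(2J)$. Action 1 has sign $+1$ and the others have sign $-1$. Set $\rho=0$ and $\mu=s\,\mathrm{sign}(a)$. An action is *$l$-good* for $(i,j,e)$ if its sign is $\chi(l)e$.

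*Family II, if $A\ge2Y/X$.* Put $J=\min\{\tau,\lfloor Y/X\rfloor\}$, $K=\lfloor A/J\rfloor\ge2$ and $v_j=(2j-J-1)/(2J)$. In copy $i$, the signal is $(i,j)$ with probability $(1+sv_j)/J$. Name $JK$ of the actions $(j,l)\in[J]\times[K]$, and set
$$\rho(s,(j,l))=1-(s-v_j)^2/4,\qquad \mu(i,s,(j,l))=\epsilon\mathbf1\{l=\lambda_{ij}\}.$$
The remaining actions have $\rho=\mu=0$. For the signal $(i,j)$, the action $(j,l)$ is *$l$-good*, and actions outside group $j$ are *wrong*.

At most $X+2kJ\le Y$ observation symbols are used. In both families choose
$$\epsilon^2=c_1\tau\,kJK\min\{\tau,J\}/N,$$
where $c_1$ is a small universal constant. Since $kJK\ge c(XA+Y)$, we have $\epsilon N\ge c\sqrt{c_1}\,\mathfrak R_N$. The condition on $N$ gives $\epsilon\le1/(8J^2)$.

**Step 2 (the assumptions).** The rows of $O$ indexed by state names give $\sigma_X(O)\ge\alpha$.

Each $T_a$ is a product of two matrices. The first performs stages 1 and 2 of the transition. It is stochastic with diagonal at least $3/4$, so its inverse has spectral norm at most $2\sqrt X$. The second performs stage 3 and has smallest singular value $\alpha$. Hence $\sigma_X(T_a)\ge\alpha/(2\sqrt X)$.

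Two chains following the same policy can be coupled as follows. Their signs $s$ merge in mean time at most 2, and their phases in mean time at most $1/(2p)$. The chains then meet at the next flip to work, after a further mean time at most $2/p$. The total is at most $3/p$, which gives (2) with $6/p=\tau$.

In stationarity, the copy, the phase and $s$ are jointly uniform. Given these, with probability at least $(1-p)/(2-p)\ge1/3$, the sign $z$ has not been overwritten since it was drawn. Thus $\omega_{\min}\ge1/(3X)$. Self-loops give aperiodicity.

**Step 3 (policy gaps).** An overwritten sign survives to the pay phase with probability $1/(2-p)$, and that phase has mean length $1/p$. Therefore
$$\eta(\pi)=\frac14+\mathbb E_\pi\Big[\mathbf1\{\text{work}\}\Big(\rho(s,a)+\frac{\mu(i,s,a)}{2(2-p)}\Big)\Big],$$
where the expectation is stationary.

The joint law of the phase, $i$, $s$, the display coin and the signal does not depend on $\pi$. An optimal $\tilde\pi$ thus maximizes the conditional mean of the integrand at each observation.

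At a signal with indices $(i,j)$, the mean of $s$ is $\epsilon\chi(\lambda_{ij})e$ in Family I and $v_j$ in Family II. If $\lambda_{ij}\ne0$, an action that is not $\lambda_{ij}$-good loses at least $\epsilon/4$. A wrong action always loses at least $1/(8J^2)$.

Let $u_\pi(i,j,l)$ be the mass that $\tilde\pi$ gives to $l$-good actions at this signal, averaged over $e$ in Family I. Then $\sum_{l=1}^Ku_\pi(i,j,l)\le1$. Each pair $(i,j)$ is signaled with probability at least $1/(4kJ)$, and $1-A\pi_{\min}\ge1/2$. Hence
$$\eta^+-\eta(\pi)\ge\frac{\epsilon}{32kJ}\sum_{i,j:\,\lambda_{ij}\ne0}\big(1-u_\pi(i,j,\lambda_{ij})\big).\tag{15}$$
In Family II the gap is also at least $(64kJ^3)^{-1}\sum_{i,j}\tilde\pi(\text{wrong}\mid i,j)$.

Generate each action as a *forced* uniform action with probability $A\pi_{\min}$, and otherwise from $\tilde\pi_t$. If some instance has $\mathbb E\,\mathrm{Gap}_N\ge\epsilon N$, the claim on $\mathrm{Gap}_N$ holds. We may therefore assume that, in every instance, the expected number of unforced wrong actions is at most $64kJ^3\epsilon N$.

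**Step 4 (information).** Fix $(i,j)$ and all the other labels. Let $\mathbb P_l$ be the law of the interaction when $\lambda_{ij}=l$. Call a work phase *clean* if it has no display and $s$ is redrawn at every transition into, within and out of it.

We enlarge the transcript, which can only increase divergences. It begins with the learner's random seed, all flip, display and keep coins, and the sequence of copies. These have the same law in all instances. It then lists the observations, forcing coins, actions and rewards, together with the state at every time outside clean work phases.

Apply the chain rule to $\mathrm{KL}(\mathbb P_0\|\mathbb P_l)$. Pay steps contribute nothing.

*Work phases that are not clean.* The state is known at each step. Only the signal or the overwriting sign has a law depending on the label, so each step contributes at most $C\epsilon^2$.

In expectation, at most $2pN$ work phases start by time $N$. Their length $n$ is geometric, with $\mathbb En=1/p$ and $\mathbb En^2\le2/p^2$. Given $n$, a phase fails to be clean with probability at most $3\alpha n$. The total contribution is therefore at most $C\alpha\tau N\epsilon^2$.

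*Clean work phases.* The signs $s_t$ are fresh and uniform, so the conditional laws of signals, actions and rewards do not depend on the labels. The only contribution comes from $z$ in the first pay state, and only if the copy is $i$. For a phase of length $n$, the conditional mean of this sign under $\mathbb P_l$ is
$$M_l=\sum_{t=1}^np(1-p)^{n-t}\,\mathbb E_l[\mu(i,s_t,a_t)\mid\text{signal}_t,a_t]\in[-\epsilon,\epsilon].$$
It contributes at most $C(M_l-M_0)^2$.

Let $n_1$ count the steps of the phase at which the signal has index $j$ or, in Family II, a forced action lies in group $j$. Let $n_2$ count the unforced wrong actions. Only these steps can contribute to $M_l-M_0$, and each contributes at most $2\epsilon$ times its weight to $\sum_l|M_l-M_0|$. The weights $p(1-p)^{n-t}$ are at most $p$ and sum to at most one. Hence
$$\sum_{l=1}^K(M_l-M_0)^2\le C\epsilon^2(p^2n_1^2+n_2).$$

In a clean phase of length $n$, the count $n_1$ is binomial with success probability at most $2/J$. Its contribution per phase thus satisfies
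$$\mathbb E[p^2n_1^2\mathbf 1\{\text{clean}\}]\le\frac{2p}J+\frac8{J^2}\le\frac{C}{J\min\{\tau,J\}}.$$
In expectation, at most $2pN/k$ work phases use copy $i$. Adding all contributions gives
$$\frac1K\sum_{l=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le CN\epsilon^2\Big(\frac1{\tau kJK\min\{\tau,J\}}+kJ^3\epsilon+\alpha\tau\Big)\le Cc_1.$$
The last inequality uses $kJK\le AY$, the value of $\alpha$ and the condition on $N$.

**Step 5 (conclusion).** Put $U_l=N^{-1}\sum_tu_{\pi_t}(i,j,l)$, so that $U_l\ge0$ and $\sum_lU_l\le1$. For small $c_1$, Pinsker's inequality gives
$$\frac1K\sum_{l=1}^K\mathbb E_lU_l\le\frac1K+\sqrt{Cc_1}\le\frac34.$$
Average (15) over independent uniform labels in $[K]$. Some instance then has $\mathbb E\,\mathrm{Gap}_N\ge\epsilon N/128$. The claim on $\mathrm{Reg}_N$ follows by taking expectations in (14). ∎

## Appendix H. Proof of Theorem 6

Assume $N\ge\kappa^{C_0}$. Run the uniform policy for $\lfloor\sqrt N/(3L)\rfloor$ blocks and apply Lemma 1, ignoring rewards. This costs at most $\sqrt N$.

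On the event of that lemma, the true model lies in the set $\mathcal M$ of models within supremum distance $N^{-1/5}$ of $\hat\theta$. Every model in $\mathcal M$ satisfies (4) with $\varepsilon/2$. From now on, all times and sums refer to steps after the pilot.

**Step 1 (quadratic approximation).** For $\theta'\in\mathcal M$, let $b_t'$ be the law of $x_t$ given the history before $y_t$, computed in $\theta'$ from a uniform initial law. Put $p_t(\theta')=O'b_t'$ and $n=\lceil4\Lambda/\varepsilon\rceil$.

Given the last $n$ observations and actions, the states $x_{t-n},\dots,x_t$ form a Markov chain. Its kernels are proportional to $T'(x'|x,a)\beta(x')$ for nonnegative functions $\beta$, and they do not depend on the law of $x_{t-n}$. Each kernel dominates $(\varepsilon/2)\beta/\|\beta\|_1$. Replacing the law of $x_{t-n}$ by the uniform law therefore changes the prediction by at most $2(1-\varepsilon/2)^n\le2/N^2$ in $\ell_1$.

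Each coordinate of the resulting prediction is a ratio of two window likelihoods. Such a likelihood $Q$ is a polynomial in the model with nonnegative coefficients. At $\hat\theta$, replacing one emission factor by 1 multiplies $Q$ by at most $8/\varepsilon^3$. Indeed, the sum over that state of the three factors containing it is at least $(\varepsilon/2)^3$ before the replacement and at most 1 after it.

Put $\varrho=\varepsilon^3/(100n)$. For complex $\theta'$ with $\|\theta'-\hat\theta\|_\infty\le\varrho$, it follows that
$$|Q(\theta')-Q(\hat\theta)|\le Q(\hat\theta+\varrho\mathbf1)-Q(\hat\theta)\le\big[(1+8\varrho/\varepsilon^3)^{2n+1}-1\big]Q(\hat\theta)\le\tfrac12Q(\hat\theta).$$
The ratios are thus holomorphic and bounded by 3 on this polydisc. By Cauchy's estimates, their quadratic Taylor polynomials have coefficients at most $\kappa^C$ and error at most $\kappa^CN^{-3/5}$ on $\mathcal M$.

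Let $\mathsf m(\theta')$ list the at most $3d^2$ monomials of degree at most 2 in $\theta'-\hat\theta$. We obtain a matrix $\Gamma_t$, known before $y_t$, with $\|\Gamma_t\|\le\kappa^C$ and
$$\|p_t(\theta')-\Gamma_t\mathsf m(\theta')\|_1\le N^{-1/2}\qquad\text{for all }\theta'\in\mathcal M.\tag{16}$$
For $\theta'=\theta$, the same bound holds with the true conditional law of $y_t$ in place of $p_t(\theta)$.

**Step 2 (algorithm).** At the start of an episode, consider the models in the confidence set $\mathcal C_t$ below for which (5) has a solution $(\eta',h')$ with $0\le h'\le H$. Choose one whose $\eta'$ is within $1/N$ of the supremum. At each step define
$$v_t(y)=\frac{r(y)+\max_ah'(F'(b_t',y,a))}{2H}\in[0,1],\qquad \phi_t=\Gamma_t^\top v_t,$$
and play an action attaining the maximum for $y_t$.

Put $V_t=I+\sum_{s<t}\phi_s\phi_s^\top$. Begin a new episode when $\det V_t$ has more than doubled. The confidence set is
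$$\mathcal C_t=\Big\{\theta'\in\mathcal M:\mathcal L_t(\theta')\le\min_{\mathcal M}\mathcal L_t+\gamma\Big\},\qquad \mathcal L_t(\theta')=\sum_{s<t}\big(v_s(y_s)-\langle\phi_s,\mathsf m(\theta')\rangle\big)^2,$$
with $\gamma=Cd\Lambda$.

**Step 3 (confidence sets).** Put $e_s(\theta')=\langle\phi_s,\mathsf m(\theta')-\mathsf m(\theta)\rangle$, so that $|e_s|\le2$. By (16),
$$v_s(y_s)-\langle\phi_s,\mathsf m(\theta)\rangle=\xi_s+\xi_s',$$
where $\xi_s$ is a martingale difference with range of length at most one, and $|\xi'_s|\le N^{-1/2}$.

For fixed $\theta'$, Hoeffding's lemma makes $\exp\sum_s(\xi_se_s-e_s^2/8)$ a supermartingale. Apply Ville's inequality on an $N^{-3}$-net of $\mathcal M$. With probability at least $1-\delta/3$, for all $t$ and $\theta'\in\mathcal M$,
$$\sum_{s<t}\xi_se_s\le\frac18\sum_{s<t}e_s^2+Cd\Lambda.$$
Since $2\xi'_se_s\le e_s^2/4+4/N$, a suitable constant in $\gamma$ gives
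$$\mathcal L_t(\theta')-\mathcal L_t(\theta)\ge\frac12\sum_{s<t}e_s(\theta')^2-\gamma.$$
Thus $\theta\in\mathcal C_t$ at all times, and every $\theta'\in\mathcal C_t$ satisfies $\|\mathsf m(\theta')-\mathsf m(\theta)\|_{V_t}^2\le4\gamma+1$.

**Step 4 (regret).** Within an episode, $V_t$ is at most twice its initial value in the semidefinite order. The model in use therefore satisfies
$$|e_t|\le C\sqrt\gamma\,\min\{1,\|\phi_t\|_{V_t^{-1}}\}.$$
The elliptical potential inequality (Abbasi-Yadkori et al., 2011, Lemma 11) states that
$$\sum_t\min\{1,\|\phi_t\|_{V_t^{-1}}^2\}\le2\log\det V_{N+1}.$$
The right side is at most $Cd^2\Lambda$. Hence $\sum_t|e_t|\le Cd^{3/2}\Lambda\sqrt N$, and there are at most $Cd^2\Lambda$ episodes.

By optimism and (5) for the model in use,
$$\eta^*-r(y_t)\le\frac1N+2H\big(\langle p_t(\theta'),v_t\rangle-v_t(y_t)\big)+h'(b'_{t+1})-h'(b'_t).$$
By (16), the expression multiplying $2H$ is at most $e_t-\xi_t+2N^{-1/2}$. The last two terms telescope to at most $H$ per episode. Summing over $t$ and applying Azuma's inequality to $\sum_t\xi_t$ gives the bound $CHd^{3/2}\Lambda\sqrt N$. ∎
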